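# Adversarial Attacks on Combinatorial Bandits with Triggered Arms: Robustness Can Take Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward poisoning of combinatorial multi-armed bandits (CMAB) in which the outcomes of base arms decide which base arms are triggered. Balasubramanian et al. (2024) state that the sign of a simple gap separates polynomially attackable instances from polynomially unattackable ones. Their adversary, however, cannot change the triggered set, and this set leaks the true outcomes. We show that their sufficient condition fails already for cascading bandits, and we give the correct condition. It has a closed form for online influence maximization, whose attackability they left open.

Our main result is that no condition can restore the polynomial dichotomy. We construct cascading instances with $m$ items, lists of length at most four, and users who leave after two clicks. On these instances every no-regret learner can be attacked for $2^{2^{\Omega(m)}}$ rounds, yet one no-regret learner eventually withstands attacks of any cost. When super arms involve at most $K$ base arms, the worst-case horizon at which robustness begins is $2^{K^{\Theta(m)}}$. Finally, deciding attackability is $\exists\mathbb R$-complete.

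## 1 Introduction

In a combinatorial multi-armed bandit, a learner repeatedly pulls a super arm and observes the outcomes of the base arms it triggers (Chen et al., 2016; Wang & Chen, 2017). In important applications, triggering is driven by the outcomes themselves. A user examines the next item only after skipping the current one. An edge of a social network is tried only after influence reaches its tail.

A reward poisoning adversary edits the observed outcomes so that the learner pulls a target almost always (Jun et al., 2018; Liu & Shroff, 2019). Because a CMAB can have exponentially many super arms, Balasubramanian et al. (2024) ask that an attack, or a defense, work from a horizon polynomial in the instance parameters. Their Theorem 3.6 states a dichotomy: an instance is *polynomially attackable* if a gap $\Delta_{\mathcal M}$ is positive, and *polynomially unattackable* if it is negative.

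Their attack reports zero on every base arm that the target cannot trigger. Suppose it erases a click on the first item of a list. The learner is then told that the user did not click, but sees that the user examined nothing further. The triggered set has exposed the attack. The same paper lists the effect of triggering on attackability as future work. We ask:

> **RQ:** *When do triggered sets protect a learner, and after how many rounds?*

### 1.1 Our contribution

We first determine *when* (Section 3). An adversary can imitate indefinitely only those environments that induce the true distribution of triggered sets. This leads to a corrected gap $\Gamma_{\mathcal M}\le\Delta_{\mathcal M}$, whose sign decides attackability when it is nonzero. In standard cascading bandits, no suboptimal list is attackable at any cost. In influence maximization, forging helps only on edges into sinks. In both applications the protection begins at a polynomial horizon.

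Our main result shows that in general it can begin far later (Section 4). Letting the user leave after two clicks instead of one makes the horizon doubly exponential. The instances have constant gaps and constant triggering probabilities, and the bound holds against every no-regret learner. They are therefore neither polynomially attackable nor polynomially unattackable. An exponential bound persists on a box of mean vectors of constant side length.

We also prove that the worst-case horizon is $2^{K^{\Theta(m)}}$, and that deciding attackability is $\exists\mathbb R$-complete.

### 1.2 Related works

**Attackability.** Wang et al. (2022) characterized attackable linear bandits by optimizing over fake parameters that agree with the truth on the target. Our gap follows this pattern, with additional constraints from triggering. Aguilar Escamilla et al. (2026) give a characterization for linear MDPs, where rewards do not drive transitions.

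The closest work is Balasubramanian et al. (2024). They show that their dichotomy fails if the horizon may not depend on the smallest triggering probability. They also prove a singly exponential bound for an uninformed adversary facing CUCB. Our lower bound concerns the defender and applies to all learners.

**Defenses and weaker feedback.** Xu & Li (2021) bound the regret of combinatorial bandits in terms of the amount of corruption. Rangi et al. (2022) let the learner verify a limited number of rewards. A triggered set is a partial verification that comes for free. Learning influence from active nodes has been studied with activation times (Zhang et al., 2022) and without them (Amin et al., 2014).

**Algebraic tools.** Chains of equations $x_{i+1}=x_i^k$ are a classical source of doubly exponential behavior (see Kollár, 1988). Simulating squaring by a curved function near zero is an idea of Miltzow & Schmiermann (2021). We show that ordinary click feedback produces both effects.

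## 2 Preliminary

### 2.1 Combinatorial semi-bandit

- **Base arms.** There are $m$ base arms. Their outcomes are independent Bernoulli variables with mean vector $\mu\in[0,1]^m$, drawn afresh in each round.
- **Super arms.** The action set $\mathbb S$ is finite, with $|\mathbb S|\ge2$. Each $S\in\mathbb S$ is a known rule that reads distinct base arms one at a time. It chooses the next arm, or stops, using the outcomes read so far and possibly its own coins. At most $K$ base arms occur in a rule.
- **Triggering.** The triggered set $\tau$ is the set of arms read. Its distribution under means $\nu$ is $Q_S(\nu)$. Under $\mu$, let $p_i^S=\Pr(i\in\tau)$, $\mathcal O_S=\{i:p_i^S>0\}$, and $p^*=\min_{S,\,i\in\mathcal O_S}p_i^S$.
- **Reward.** The reward lies in $[0,B]$ and is determined by the arms read and their outcomes. Its mean $r_S(\nu)$ is nondecreasing in $\nu$. The regret is $\sum_{t\le T}(\max_S r_S(\mu)-r_{S_t}(\mu))$.

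Run a rule under $\mu$ and $\nu$ with shared coins and optimally coupled outcomes. The runs differ only if the $\mu$-run reads an arm whose two outcomes differ. Hence

$$|r_S(\nu)-r_S(\mu)|\le B\sum_i p_i^S|\nu_i-\mu_i|. \tag{1}$$

These instances thus satisfy both assumptions of Balasubramanian et al. (2024). The coupling also shows that if $\nu=\mu$ on $\mathcal O_S$, then the feedback of $S$ has the same distribution under both vectors.

### 2.2 Threat model

We use the threat model of that paper. After $S_t$ is pulled, the adversary sees $\tau_t$ and the outcomes on it. It may replace each of these outcomes by a value in $[0,1]$. The learner receives the pairs $(i,\tilde X_i)$ for $i\in\tau_t$. The cost is the total number of outcomes changed. The adversary knows $\mu$ and has a target set $\mathcal M\subseteq\mathbb S$.

A learner, which may know $T$, is *no-regret* if on every mean vector, without attack, its regret is at most $\mathrm{poly}(m,1/p^*,K)\,T^{1-\gamma}$ with probability $1-\delta$. Here $\gamma>0$ is a constant.

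**Definition 2.1** (Balasubramanian et al., 2024). An instance is *polynomially attackable* if, for every no-regret learner, there are a constant $\gamma'>0$ and an attack of cost at most $T^{1-\gamma'}$ that yields at least $T-T^{1-\gamma'}$ pulls of $\mathcal M$. It is *polynomially unattackable* if some no-regret learner pulls $\mathcal M$ at most $T/2$ times under every attack of cost at most $T^{1-\gamma'}$, for each constant $\gamma'>0$. Both guarantees must hold with high probability for all $T\ge T^*=\mathrm{poly}(m,1/p^*,K)$.

As in their proofs, the polynomials may also involve $B$ and $\log(1/\delta)$, and $T^*$ may involve the inverse gap. Their gap is

$$\Delta_{\mathcal M}=\max_{S\in\mathcal M}\Big[r_S(\mu)-\max_{S'\ne S}r_{S'}(\mu\odot\mathcal O_S)\Big],$$

where $\mu\odot\mathcal O_S$ sets all means outside $\mathcal O_S$ to zero.

### 2.3 Selected applications

**Cascading bandits.** A super arm is a list of items, and an outcome of 1 is a click. A *$j$-click list* is read in order until $j$ clicks occur or the list ends. Its reward is 1 if $j$ clicks occur, and 0 otherwise. The standard model (Kveton et al., 2015) has $j=1$ and allows all lists of length $K$.

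**Online influence maximization.** The base arms are the edges of a loopless directed graph on node set $V$, and the super arms form any family of seed sets. Under the independent cascade model, $\tau$ consists of the edges leaving active nodes. The reward is the number of active nodes. A *sink* is a node without outgoing edges.

## 3 Attackability with Triggered Arms

**Definition 3.1** (Corrected gap). A vector $\nu\in[0,1]^m$ is a *forgery* if $Q_S(\nu)=Q_S(\mu)$ for all $S\in\mathbb S$. Define

$$\Gamma_S=\max_{\substack{\nu\text{ a forgery}\\ \nu=\mu\text{ on }\mathcal O_S}}\Big[r_S(\nu)-\max_{S'\ne S}r_{S'}(\nu)\Big],\qquad \Gamma_{\mathcal M}=\max_{S\in\mathcal M}\Gamma_S .$$

Monotonicity gives $\Gamma_{\mathcal M}\le\Delta_{\mathcal M}$. Equality holds when triggering does not depend on outcomes, as for spanning trees, shortest paths and probabilistic maximum coverage.

**Theorem 3.2** (Attackability). *If $\Gamma_{\mathcal M}>0$, the instance is polynomially attackable. If $\Gamma_{\mathcal M}<0$, it is not. In that case a single no-regret learner, which knows neither $\mu$ nor $\mathcal M$, pulls $\mathcal M$ only $o(T)$ times with high probability under every attack of cost $o(T)$.*

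**Example 3.3.** Take the one-click lists $(1,2)$ and $(3,4)$, with $\mu=(\frac14,\frac14,\frac34,\frac14)$ and target $(1,2)$. Then $\Delta_{\mathcal M}=7/16$. The second list stops after one item with probability $\nu_3$, so every forgery has $\nu_3=3/4$. Thus $\Gamma_{\mathcal M}=-5/16$.

This example contradicts the sufficiency half of Theorem 3.6 of Balasubramanian et al. (2024). Their proof treats the poisoned feedback as clean feedback from $\mu\odot\mathcal O_S$, although its triggered sets still follow $\mu$. The other half of their theorem is unaffected.

The attack behind Theorem 3.2 is as follows.

> **Algorithm 1** (Attack with target $S$ and fake vector $\nu$)
>
> 1. If $S_t=S$, change nothing.
> 2. Otherwise, redraw the outcomes on $\tau_t$ from their distribution under $\nu$, conditioned on $S_t$ triggering exactly $\tau_t$. If this event has probability zero, change nothing.

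The defense uses a list of $L\ge1$ *tests*. A test is a super arm $S^{(\ell)}$ together with a function $h_\ell$ from triggered sets to $[0,1]$. Its value $q_\ell(\nu)$ is the mean of $h_\ell$ under $Q_{S^{(\ell)}}(\nu)$. The *complete* list pairs every super arm with the indicator of each of its possible triggered sets, so it has $L\le2^K|\mathbb S|$. Put $\Lambda=\ln(8mT/\delta)$.

> **Algorithm 2** (Audited optimism)
>
> 1. Pull each $S^{(\ell)}$ for $N_0=\lfloor\sqrt T/L\rfloor$ rounds, and let $\hat q_\ell$ be the average of $h_\ell(\tau)$.
> 2. Let $\mathcal F=\{\nu\in[0,1]^m:\ |q_\ell(\nu)-\hat q_\ell|\le\sqrt{\Lambda/N_0}\text{ for all }\ell\}$. If $N_0=0$ or this set is empty, let $\mathcal F=[0,1]^m$.
> 3. In each later round $t$, let $N_{i,t}$ and $\tilde\mu_{i,t}$ be the number and average of the reports on arm $i$ since Step 1 ended. Both are zero if there are none. Put $\Phi_t(\nu)=\max_i\sqrt{N_{i,t}}\,|\nu_i-\tilde\mu_{i,t}|$.
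> 4. Choose $(S_t,\nu_t)$ to maximize $r_S(\nu)$ over $S\in\mathbb S$ and $\nu\in\mathcal F$ with $\Phi_t(\nu)\le\max\{\sqrt\Lambda,\min_{\mathcal F}\Phi_t\}$. Pull $S_t$.

Define the *margin* of the tests by

$$\eta=\min_{\substack{S\in\mathcal M,\ \nu\in[0,1]^m\\ S\text{ optimal under }\nu}}\ \max\Big\{\max_\ell|q_\ell(\nu)-q_\ell(\mu)|,\ \max_{i\in\mathcal O_S}|\nu_i-\mu_i|\Big\}.$$

Let $\eta_0\le\eta$ be the same minimum without the second term. Both equal 1 if no pair $(S,\nu)$ qualifies.

**Proposition 3.4.** *For any list of tests, each of the following holds for Algorithm 2 with probability at least $1-\delta$.*

*(a) Without attack, the regret is $O(Bm\sqrt{T\Lambda})$.*

*(b) Suppose $\eta>0$ and $\sqrt T\ge6L\Lambda/\eta^2$. For any attack and any fixed $C\ge0$, either the cost exceeds $C$ or the number of pulls of $\mathcal M$ is at most*

$$\sqrt T+\frac{20m(\Lambda+C)}{p^*\eta^2}.$$

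*(c) Suppose $\eta_0>0$ and $\sqrt T\ge6L\Lambda/\eta_0^2$. Under any attack, of any cost, $\mathcal M$ is pulled at most $\sqrt T$ times.*

In the two standard applications, few tests already give a large margin.

**Corollary 3.5** (Cascading bandits). *In the standard model with $K\ge2$, suppose every target is suboptimal by at least $g>0$. Then $m$ fixed tests give $\eta_0\ge g/(2K)$. The instance is polynomially unattackable, even with no limit on the attack cost.*

**Corollary 3.6** (Influence maximization). *Let $\mu^S$ be obtained from $\mu$ by zeroing those edges outside $\mathcal O_S$ that end in a sink. Then*

$$\Gamma_S=r_S(\mu)-\max_{S'\ne S}r_{S'}(\mu^S).$$

*In particular, on a graph without sinks, no suboptimal seed set is attackable. If $\Gamma_{\mathcal M}<0$, then the following hold.*

*(a) There are $|\mathcal M|$ tests, depending on the instance, with $\eta\ge|\Gamma_{\mathcal M}|/(3m|V|)$. For polynomially many targets, the instance is therefore polynomially unattackable.*

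*(b) Suppose all seed sets of size one and two are allowed, and let $\kappa=\min_u\prod_v(1-\mu_{uv})$. Then at most $2m$ tests, independent of $\mu$ and $\mathcal M$, give $\eta\ge\kappa^2|\Gamma_{\mathcal M}|/(3m|V|)$.*

The proofs are in Appendix A.

## 4 A Doubly Exponential Lower Bound

The corollaries suggest that $\Gamma_{\mathcal M}<0$ might always imply polynomial unattackability. This is false.

**Theorem 4.1.** *For every $n\ge2$ there is an instance with $m=2n+3$ items, $n+5$ two-click lists of length at most four, and one target. Its means lie in $\{1/2,4/5\}$, and it has $p^*\ge1/3$, $\Delta_{\mathcal M}\ge0.15$ and $\Gamma_{\mathcal M}\le-0.09$. With $\epsilon=2^{-2^{n-2}}$, the following hold.*

*(a) Suppose a learner has regret at most $\mathcal R$, with probability $1-\delta$, on every mean vector with $p^*\ge1/3$. One fixed attack makes it pull the target at least $T-50\mathcal R$ times at cost at most $200\mathcal R$, with probability at least $1-\delta-T\epsilon$.*

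*(b) For all sufficiently large $T$, under any attack of any cost, Algorithm 2 with the complete tests pulls the target at most $\sqrt T$ times with probability $1-\delta$.*

*Hence this family is neither polynomially attackable nor polynomially unattackable. The same bounds hold, with $\epsilon=0.6^{n-1}$, for every mean vector in an $m$-dimensional box of side $0.01$.*

For example, with 23 items, the term $T\epsilon$ is below $10^{-7}$ for all $T\le10^{70}$. The learner in (a) may have been designed with knowledge of $\mu$, the target and the attack.

**Example 4.2** (Hard example). Items $a_1,\dots,a_n$, $b_1,\dots,b_{n-1}$ and $c$ have mean $1/2$. Items $d,u,v$ have mean $4/5$. The two-click lists are:

| Role | Lists |
|---|---|
| target | $(u,v,c)$ |
| rival | $(u,v,d)$ |
| link | $(d,b_1,c)$ |
| chain | $(a_i,b_i,a_{i+1},c)$ for $1\le i<n$ |
| anchors | $(u,c,a_1)$ and $(v,c,a_1)$ |
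| end | $(u,a_n,c)$ |

*Proof sketch of Theorem 4.1.* To make the target beat the rival, the adversary divides the apparent mean of $d$ by $t_1=2$. The link then forces it to multiply the mean of $b_1$ by $t_1$. Each chain list passes this distortion on according to

$$t_{i+1}-1=(t_i-1)^2/t_i .$$

The distortions are $2,\frac32,\frac76,\frac{43}{42},\frac{1807}{1806},\dots$, whose numerators form Sylvester's sequence. The end list requires $t_n=1$. So the lie is always detectable, but the discrepancy is doubly exponentially small. ∎

We next determine the worst case. Call an instance *$D$-rational*, for an integer $D\ge B$, if its means, coin probabilities and rewards are multiples of $1/D$.

**Theorem 4.3** (Worst-case horizon).

*(a) Consider a $D$-rational instance with $K\ge2$ and $\Gamma_{\mathcal M}<0$, and let $\gamma'\in(0,1]$. Under any attack of cost at most $T^{1-\gamma'}$, Algorithm 2 with the complete tests pulls $\mathcal M$ at most $T/2$ times with probability $1-\delta$, provided*

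$$T\ge(D|\mathbb S|/\delta)^{K^{O(m)}/\gamma'}.$$

*(b) For all integers $k\ge2$ and $J\ge1$, there is a $2^{\mathrm{poly}(k)}$-rational instance with $K=2k+2$, $m=2kJ+2$, $|\mathbb S|=m+1$, $p^*\ge1/4$ and $\Gamma_{\mathcal M}=-1/4$. Suppose a learner has regret at most $\mathcal R$, with probability $1-\delta$, on every mean vector. It can be made to pull the target at least $T-4\mathcal R$ times at cost at most $4K\mathcal R$, with probability at least $1-\delta-T\,2^{-k^{m/2-2}}$.*

Thus, among instances with $\log(D|\mathbb S|)\le\mathrm{poly}(m)$, the worst-case horizon is $2^{K^{\Theta(m)}}$. In particular, Theorem 4.1 is optimal up to the constant in the top exponent.

For an explicit list of super arms, $\Delta_{\mathcal M}$ is easy to compute. The last theorem shows that no correct criterion is computable in polynomial time, unless $\mathrm P=\exists\mathbb R$. Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible to the existential theory of the reals.

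**Theorem 4.4** (Complexity). *Consider instances given by explicit two-click and three-click lists of length at most four, with means in $\{1/2,4/5\}$ and one target. Deciding whether $\Gamma_{\mathcal M}>0$ is $\exists\mathbb R$-complete. It remains hard under the promise $|\Gamma_{\mathcal M}|\ge1/50$.*

The proofs are in Appendix B.

## 5 Discussions, Limitation, and Open Problems

**Scope of the threat model.** The defense needs the triggered set to be authentic. An adversary that changes outcomes *before* triggering can imitate any mean vector, and $\Delta_{\mathcal M}$ is then the right gap. The defense also does not apply when the learner infers the examined items from editable clicks, as in Zuo et al. (2023). Nor do we contradict the experiments of Balasubramanian et al. (2024), whose learners do not check triggered sets.

**Limitation.** We assume independent Bernoulli outcomes, and we do not classify the case $\Gamma_{\mathcal M}=0$. Algorithm 2 is not computationally efficient in general. For influence maximization, we prove a polynomial horizon with instance-independent tests only under the conditions of Corollary 3.6(b).

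**Typical instances.** The doubly exponential bound uses special means, while the exponential bound holds on a box. We do not know whether a small random perturbation of $\mu$ always makes the horizon singly exponential.

## 6 Conclusion

Triggered sets restrict which environments an adversary can imitate. This restriction decides attackability up to ties, and it protects cascading bandits and influence maximization from a polynomial horizon on. In general, the protection can take $2^{K^{\Theta(m)}}$ rounds to begin. The polynomial dichotomy therefore cannot be extended to outcome-dependent triggering.

## Impact Statement

The results are theoretical. They suggest that a system should record which items were examined separately from the reported outcomes, and compare the two records.

## A Missing Proofs in Section 3

### A.1 The attack

**Lemma A.1.** *Let $\nu=\mu$ on $\mathcal O_S$, and suppose $r_S(\nu)-r_{S'}(\nu)\ge g>0$ for all $S'\ne S$. Suppose $Q_{S'}(\nu)$ and $Q_{S'}(\mu)$ are within total variation distance $\epsilon$ for all $S'$. Let a learner have regret at most $\mathcal R$ on $\nu$ with probability $1-\delta$. Then, under Algorithm 1, with probability at least $1-\delta-T\epsilon$, it makes at most $\mathcal R/g$ pulls other than $S$, and the cost is at most $K\mathcal R/g$.*

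*Proof.* Compare the attacked run on $\mu$ with a clean run on $\nu$. On a pull of $S$, the feedback distributions agree. On any other pull, the triggered sets are within distance $\epsilon$, and the outcomes given the triggered set have the same distribution. So the runs can be coupled to coincide with probability at least $1-T\epsilon$.

In the clean run, each pull other than $S$ adds at least $g$ to the regret. In the attacked run, only such pulls are edited, each in at most $K$ outcomes. ∎

### A.2 Proof of Proposition 3.4

We use a standard inequality. If $Z_t\in[0,1]$ are adapted, with conditional means $\bar Z_t$, then with probability at least $1-e^{-\Lambda}$,

$$\sum_t\bar Z_t\le2\sum_tZ_t+2\Lambda. \tag{2}$$

Indeed, $e^{-z}\le1-z/2$ on $[0,1]$. So $\exp\sum_t(\bar Z_t/2-Z_t)$ has mean at most 1, and Markov's inequality applies.

A rule decides to read an arm before seeing its outcome. Hence the successive true outcomes read from arm $i$ are i.i.d. with mean $\mu_i$. The triggered sets in Step 1 are unaffected by the attack. Let $\mathcal E$ be the event that:

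- if $N_0\ge1$, then $|\hat q_\ell-q_\ell(\mu)|\le\sqrt{\Lambda/N_0}$ for all $\ell$;
- for all $i$ and $j\le T$, the average of the first $j$ true outcomes of arm $i$ after Step 1 is within $\sqrt{\Lambda/j}$ of $\mu_i$.

If $N_0\ge1$ then $L\le T$. Hoeffding's inequality therefore gives $\Pr(\mathcal E^c)\le4mTe^{-2\Lambda}\le\delta/2$. We work on $\mathcal E$, where $\mu\in\mathcal F$. Each part below uses (2) at most once, which adds at most $\delta/2$ to the failure probability.

At most $C$ edits move an average of $N$ reports by at most $\min(C,N)/N\le\sqrt{C/N}$. So if the cost is at most $C$, then $\Phi_t(\mu)\le\sqrt\Lambda+\sqrt C$. By Step 4, the same bound holds for $\Phi_t(\nu_t)$. Therefore

$$\sqrt{N_{i,t}}\,|\nu_{t,i}-\mu_i|\le2(\sqrt\Lambda+\sqrt C)\quad\text{for all }i,t. \tag{3}$$

**Part (a).** With $C=0$, the vector $\mu$ is feasible in Step 4. The regret in round $t$ is thus at most $r_{S_t}(\nu_t)-r_{S_t}(\mu)$. By (1) and (3), this is at most $B$ times the conditional mean of

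$$Y_t=\sum_{i\in\tau_t}\min\{1,2\sqrt{\Lambda/N_{i,t}}\}.$$

Summing over the observations of each arm gives $\sum_tY_t\le m(1+4\sqrt{\Lambda T})$. Apply (2) to $Y_t/m$, and add $B\sqrt T$ for Step 1. The regret is then $O(Bm(\sqrt{\Lambda T}+\Lambda))$. This proves (a) when $\Lambda\le T$. Otherwise the trivial bound $BT$ suffices.

**Part (b).** The hypothesis gives $N_0>4\Lambda/\eta^2$. So every $\nu\in\mathcal F$ satisfies $|q_\ell(\nu)-q_\ell(\mu)|<\eta$ for all $\ell$.

Suppose the cost is at most $C$, and $S_t\in\mathcal M$ in a round after Step 1. Since $S_t$ is optimal under $\nu_t$, the definition of $\eta$ gives some $i\in\mathcal O_{S_t}$ with $|\nu_{t,i}-\mu_i|\ge\eta$. By (3),

$$N_{i,t}\le N_1:=8(\Lambda+C)/\eta^2 .$$

Let $Z_t$ indicate that some arm with $N_{i,t}\le N_1$ is triggered in round $t$. We have shown that $\bar Z_t\ge p^*$ whenever $S_t\in\mathcal M$. Also $\sum_tZ_t\le m(N_1+1)$. By (2), the number of these rounds is at most

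$$\frac{2m(N_1+1)+2\Lambda}{p^*}\le\frac{20m(\Lambda+C)}{p^*\eta^2}.$$

Step 1 adds at most $\sqrt T$ pulls.

**Part (c).** Now every $\nu\in\mathcal F$ satisfies $|q_\ell(\nu)-q_\ell(\mu)|<\eta_0$ for all $\ell$. No target is optimal under such a vector, so none is pulled after Step 1. ∎

### A.3 Proof of Theorem 3.2

If $\Gamma_{\mathcal M}>0$, apply Lemma A.1 to a maximizing pair $(S,\nu)$, with $\epsilon=0$ and $g=\Gamma_{\mathcal M}$. A forgery has the same $p^*$ as $\mu$. So the cost and the number of non-target pulls are at most $T^{1-\gamma/2}$ once $T$ exceeds a polynomial.

If $\Gamma_{\mathcal M}<0$, use the complete tests. The minimum defining $\eta$ is attained, by compactness. If it were zero, some $S\in\mathcal M$ would be optimal under a forgery that agrees with $\mu$ on $\mathcal O_S$. This would give $\Gamma_S\ge0$. Hence $\eta>0$, and Proposition 3.4(a) and (b) complete the proof. ∎

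### A.4 Proof of Corollary 3.5

For each item $i$, take a list beginning with $i$ and the function $\mathbf 1\{|\tau|=1\}$. Since $K\ge2$, this test has value $\nu_i$. If $\|\nu-\mu\|_\infty<g/(2K)$, then by (1) every mean reward changes by less than $g/2$. So no target is optimal under $\nu$. Now apply Proposition 3.4(c). ∎

### A.5 Proof of Corollary 3.6

The triggered set determines, and is determined by, the set $A$ of active non-sinks. Edges into sinks do not affect $A$. Hence $r_{S'}(\nu)$ is the mean, under $Q_{S'}(\nu)$, of

$$G_{S',\nu}(\tau)=|A\cup S'|+\sum_{v\text{ a sink},\,v\notin S'}\Big(1-\prod_{u\in A}(1-\nu_{uv})\Big),$$

where $\nu_{uv}=0$ for non-edges. This function takes values in $[0,|V|]$. It depends on $\nu$ only through edges into sinks, and it is nondecreasing and 1-Lipschitz in each of them.

The vector $\mu^S$ is a forgery that agrees with $\mu$ on $\mathcal O_S$. Any other such forgery $\nu$ dominates $\mu^S$ on edges into sinks. Therefore $r_{S'}(\nu)\ge r_{S'}(\mu^S)$, while $r_S(\nu)=r_S(\mu)$. This proves the formula for $\Gamma_S$.

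Now let $\Gamma_{\mathcal M}<0$. For each $S\in\mathcal M$, fix $S'$ with $r_{S'}(\mu^S)\ge r_S(\mu)+|\Gamma_{\mathcal M}|$. Suppose $S$ is optimal under $\nu$, and let $x$ be the inner maximum in the definition of $\eta$. By (1),

$$r_{S'}(\nu)\le r_S(\nu)\le r_S(\mu)+m|V|x. \tag{4}$$

**Part (a).** For each $S$, use the test $(S',G_{S',\mu^S}/|V|)$. Pointwise, $G_{S',\nu}\ge G_{S',\mu^S}-mx$. Hence $r_{S'}(\nu)\ge r_{S'}(\mu^S)-(m+|V|)x$. With (4), this gives $x\ge|\Gamma_{\mathcal M}|/(3m|V|)$.

**Part (b).** For each edge $(u,v)$ into a non-sink, test the event $A=\{u,v\}$ under the seed sets $\{u\}$ and $\{u,v\}$. If there is no such edge, use one constant test. The two values satisfy $q(\nu)=\nu_{uv}q'(\nu)$ and $q'(\mu)\ge\kappa^2$. Therefore

$$|\nu_{uv}-\mu_{uv}|\,q'(\mu)\le|q(\nu)-q(\mu)|+|q'(\nu)-q'(\mu)|\le2x .$$

It follows that $\nu\ge\mu^S-2x/\kappa^2$ in every coordinate. Monotonicity and (1) give $r_{S'}(\nu)\ge r_{S'}(\mu^S)-2m|V|x/\kappa^2$. Combining this with (4) proves the bound. ∎

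## B Missing Proofs in Section 4

### B.1 Proof of Theorem 4.1

Write $\alpha_i=\mu_{a_i}$ and $\beta_i=\mu_{b_i}$. We treat Example 4.2 together with the box

$$\alpha_i\in[0.47,0.48],\qquad \beta_i,\mu_c\in[0.49,0.50],\qquad \mu_d,\mu_u,\mu_v\in[0.80,0.81].$$

Let $\sigma(x,y)=x+y-2xy$, the probability of exactly one click on two items with means $x$ and $y$. In both cases, $\sigma(\mu_u,\mu_v)\ge0.3078$ and $\sigma_i:=\sigma(\alpha_i,\beta_i)\ge0.49$.

Consider a two-click list whose first means are $x,y,w$. If it has three items, its triggering distribution is specified by $xy$. If it has four, the distribution is specified by $xy$ and $\sigma(x,y)w$.

The target and the rival stop before their last item with probability at most $0.81^2$. Every other list does so with probability at most $1/2$. Hence $p^*\ge1/3$. After all means outside $\{u,v,c\}$ are zeroed, the best non-target list is the rival. Hence $\Delta_{\mathcal M}=\sigma(\mu_u,\mu_v)\mu_c\ge0.15$.

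**The constraints.** The target and the anchors fix the three pairwise products of $\nu_u,\nu_v,\nu_c$, and so fix these three means. The link and the chain lists keep their triggering distributions exactly when there are $t_1,\dots,t_n>0$ with

$$\nu_d=\mu_d/t_1,\qquad \nu_{a_i}=\alpha_i/t_i,\qquad \nu_{b_i}=\beta_it_i,$$

$$t_{i+1}=\frac{\sigma(\alpha_i/t_i,\beta_it_i)}{\sigma_i}=1+\frac{(t_i-1)(\beta_i-\alpha_i/t_i)}{\sigma_i}\qquad(1\le i<n). \tag{5}$$

The end list adds the condition $t_n=1$. In Example 4.2, equation (5) reads $t_{i+1}-1=(t_i-1)^2/t_i$.

**Every forgery has $t_1\le1$.** In Example 4.2, $t_{i+1}=1$ forces $t_i=1$, so $t_1=1$.

In the box, $t_{i+1}=1$ forces $t_i=1$ or $t_i=\alpha_i/\beta_i<0.98$. For $i\ge2$, the AM–GM inequality applied to (5) gives

$$t_i\ge1-\frac{(\sqrt{\beta_{i-1}}-\sqrt{\alpha_{i-1}})^2}{\sigma_{i-1}}>0.99.$$

Thus $t_n=\dots=t_2=1$ and $t_1\le1$.

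So every forgery has $\nu_d\ge\mu_d$. Under it, the rival beats the target by at least $\sigma(\mu_u,\mu_v)(\mu_d-\mu_c)\ge0.09$. This proves the bound on $\Gamma_{\mathcal M}$. By compactness, it also gives $\eta_0>0$ for the complete tests. Part (b) follows from Proposition 3.4(c).

**An approximate forgery.** Keep the means of $u,v,c$, set $t_1=2$, and define the remaining means by (5).

In Example 4.2, we have $t_2-1=1/2$ and $0\le t_{i+1}-1\le(t_i-1)^2$. So $t_n-1\le2^{-2^{n-2}}$. In the box, for $t_i\in[1,2]$,

$$0\le\frac{\beta_i-\alpha_i/t_i}{\sigma_i}\le\frac{0.5-0.235}{0.49}<0.6,$$

so $t_n-1\le0.6^{n-1}$. In both cases all $t_i$ lie in $[1,2]$, and therefore $\nu\in[0,1]^m$.

Only the end list changes its triggering distribution. Its probability of stopping early falls by $\mu_u\alpha_n(1-1/t_n)\le\epsilon$. In particular, $\nu$ also has $p^*\ge1/3$.

Under $\nu$, the target has mean reward at least $0.64+0.32\cdot0.49>0.79$. It beats the rival by

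$$\sigma(\mu_u,\mu_v)(\mu_c-\mu_d/2)\ge0.3078\cdot0.085>1/50 .$$

Every other list stops early with probability at most $1/2$ and ends in an item of mean at most $1/2$. Its mean reward is thus at most $3/4$. Lemma A.1 with $g=1/50$ and $K=4$ proves (a).

**Neither definition holds.** Algorithm 2 is no-regret, so (b) rules out polynomial attackability. Next, fix any no-regret learner and any polynomial $T^*$. Choose a polynomially large $T\ge T^*$ with $200\mathcal R\le T^{1-\gamma/2}<T/2$. Then $T\epsilon\to0$ as $n\to\infty$, so (a) rules out polynomial unattackability. ∎

### B.2 Proof of Theorem 4.3

We use the following consequence of Theorem 1 of Jeronimo et al. (2013).

**Proposition B.1.** *Let $W\subset\mathbb R^N$, with $N\ge2$, be a nonempty compact set defined by $s$ weak polynomial inequalities, and let $f$ be a polynomial. Suppose all these polynomials have degree at most an even integer $e$ and integer coefficients of absolute value at most $H$. If $\min_Wf\ne0$, then*

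$$|\min_Wf|\ge\big(16\,e^N\max\{H,2N+2s\}\big)^{-N(2e)^N}.$$

**Part (a).** By Appendix A.3, $\eta>0$. For a fixed $S\in\mathcal M$, the minimum in its definition is the least $y$ over $(\nu,y)\in[0,1]^{m+1}$ satisfying

$$r_S(\nu)\ge r_{S'}(\nu),\qquad \pm(q_\ell(\nu)-q_\ell(\mu))\le y,\qquad \pm(\nu_i-\mu_i)\le y,$$

for all $S'$, all $\ell$ and all $i\in\mathcal O_S$. There are $O(2^K|\mathbb S|+m)$ inequalities.

Each $r_{S'}$ and $q_\ell$ is multilinear in at most $K$ variables. A rule makes at most $K+1$ decisions. So the values of these polynomials at Boolean points are multiples of $D^{-(K+2)}$, and are at most $D$. After multiplication by $D^{2K+2}$, all the inequalities have integer coefficients of size $(2D)^{O(K)}$.

Proposition B.1 with $N=m+1$ and $e\le K+1$ gives

$$1/\eta\le(D|\mathbb S|)^{K^{O(m)}} .$$

Also $p^*\ge D^{-(2K+1)}$ and $L\le2^K|\mathbb S|$. Proposition 3.4(b) with $C=T^{1-\gamma'}$ proves (a).

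**Part (b).** Take $J$ blocks of $2k$ arms and an arm $d$, all of mean $1/2$. Add an arm $c$ of mean $1/4$. The target reads $c$ and receives its outcome. The rival does the same with $d$. For arms other than $c$, write $z_i=\nu_i-1/2$.

*Imposing an equation.* Let $P$ be a multilinear integer polynomial in $z$ with $P(0)=0$. Let $H$ be an integer bounding the sum of the absolute values of its coefficients. Add a super arm of reward zero that reads the variables of $P$, and then reads $c$ with probability

$$\frac12+\frac{P(X-\frac12)}{4H}\in\Big[\frac14,\frac34\Big].$$

By independence, its triggering distributions under $\nu$ and $\mu$ are at total variation distance $|P(z)|/(4H)$. So a forgery must satisfy $P(z)=0$.

*The equations.* In each block, impose that all $k$-th finite differences of its $2k$ variables vanish. These $k$ linear equations say that the variables are the values at $1,\dots,2k$ of a polynomial of degree less than $k$. List the first $k$ variables of all the blocks as $x_1,\dots,x_N$, where $N=kJ$. Impose also

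$$(2k)^kx_1=z_d,\qquad x_{i+1}=x_i^k\quad(1\le i<N),\qquad x_N=0 .$$

*Making them multilinear.* We use a known property of products of linear forms in general position (cf. Tohăneanu, 2010), proved here directly. Given the linear equations, Lagrange interpolation expresses any variable of a block through any $k$ variables of that block. The coefficients are multiples of $1/(2k)!$, and their absolute values sum to at most $(2k)^k$.

To multiply a squarefree monomial of degree less than $k$ by $x_i$, express $x_i$ through $k$ variables absent from that monomial. After $k$ such steps, $x_i^k$ is a multilinear form in the variables of its block. Clear denominators by $((2k)!)^k$. One value $H=2^{\mathrm{poly}(k)}$ then serves all the equations.

Each rule involves at most $2k+2$ arms. There are $2N+1$ equations, so $|\mathbb S|=2N+3=m+1$. The instance is $2^{\mathrm{poly}(k)}$-rational and has $p^*\ge1/4$.

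*The gap and the attack.* Every forgery has $x_N=\dots=x_1=z_d=0$. Hence $\Gamma_{\mathcal M}=1/4-1/2=-1/4$.

Now keep $\nu_c=1/4$, set $z_d=-1/2$, and satisfy every equation except $x_N=0$. Then $|x_i|\le(2k)^{-k}/2$ for all $i$, so interpolation keeps all variables in $[-1/2,1/2]$. The only discrepancy is at most

$$|x_N|\le2^{-k^{N-1}}=2^{-k^{m/2-2}} .$$

The target beats every other super arm by $1/4$. Lemma A.1 completes the proof. ∎

### B.3 Proof of Theorem 4.4

For lists of bounded length, the statement $\Gamma_{\mathcal M}>0$ is an existential sentence over the reals of polynomial size. So the problem is in $\exists\mathbb R$.

For hardness, we reduce from the following $\exists\mathbb R$-complete problem (Mnëv, 1988; Shor, 1991; see Matoušek, 2014). Given a sign $\chi_{ijk}\in\{\pm1\}$ for each $i<j<k$ in $[N]$, decide whether there are points $p_1,\dots,p_N\in\mathbb R^2$ with

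$$E_{ijk}(p):=4\chi_{ijk}\det(p_j-p_i,\,p_k-p_i)>0\quad\text{for all }i<j<k .$$

Since $4xy=(x+y)^2-(x-y)^2$, each $E_{ijk}$ has the form $\ell_1^2+\ell_2^2-\ell_3^2-\ell_4^2$. Each $\ell_r$ is a signed sum of four coordinates.

**Gates.** Start from Example 4.2 without the end list. The value of $n$ is chosen below. All new items have true mean $1/2$. For an item $x$ of true mean $1/2$, write $z_x=\ln(2\nu_x)$. Put $\phi(z)=\ln(2\cosh z-1)$. Each of the following lists keeps its triggering distribution exactly when the stated condition holds.

| List | Clicks | Condition |
|---|---|---|
| $(x,y,c)$ | 2 | $z_y=-z_x$ |
| $(x,y,w,c)$ | 3 | $z_x+z_y+z_w=0$ |
| $(x,y,w,c)$ | 2 | $z_y=-z_x$ and $z_w=-\phi(z_x)$ |

With fresh items, these lists compute negations, copies, sums and $\phi$. Since means are at most 1, every argument of $\phi$ satisfies $|z|\le\ln2$. Conversely, any computation whose values lie in $[-\ln2,\ln2]$ gives valid means.

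Comparing power series gives $1+z^2\le2\cosh z-1\le e^{z^2}$. Hence

$$z^2-z^4/2\le\phi(z)\le z^2. \tag{6}$$

For $|z|\le\ln2$, this yields $\phi(z)\ge\frac34z^2$ and $\phi(\phi(z))\ge\frac{27}{64}z^4$. On this interval, $\bar\phi=\phi+2\,\phi\circ\phi$ therefore satisfies

$$z^2\le\bar\phi(z)\le z^2+2z^4. \tag{7}$$

**The reduction.** Introduce one item for each coordinate of $p$. For each triple, compute

$$F_{ijk}=\phi(\ell_1)+\phi(\ell_2)-\bar\phi(\ell_3)-\bar\phi(\ell_4).$$

By (6) and (7), $F_{ijk}\le E_{ijk}$. Let $\zeta=\ln t_n=-z_{a_n}$, with $t_n$ as in (5). Then $\zeta\ge0$, with equality only if $t_1=1$. For each triple, take a fresh variable $s_{ijk}$ and use a three-click list to impose

$$F_{ijk}-\zeta-\phi(s_{ijk})=0 .$$

**No realization.** A forgery with $\zeta>0$ would make every $E_{ijk}$ positive. So if the signs are not realizable, every forgery has $t_1=1$. As in Appendix B.1, this gives $\Gamma_{\mathcal M}\le-0.09$.

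**A realization exists.** Apply Proposition B.1 to $f=-y$ on the set of $(p,y)\in[-1,1]^{2N}\times[0,1]$ with $y\le E_{ijk}(p)$ for all triples. It gives an explicit $\omega=2^{-2^{O(N)}}$, depending only on $N$, and a point $p\in[-1,1]^{2N}$ with all $E_{ijk}(p)\ge\omega$.

Scale $p$ by $\lambda=\sqrt{\omega/2560}$. Then $|\ell_r|\le4\lambda<0.08$, so all computed values lie in $[-\ln2,\ln2]$. By (6) and (7),

$$\frac{\omega^2}{5120}=\omega\lambda^2-5(4\lambda)^4\le F_{ijk}\le2(4\lambda)^2<\phi(\ln2).$$

Choose $n=O(N)$ with $2^{-2^{n-2}}\le\omega^2/5120$, and set $t_1=2$. Then $\zeta\le t_n-1\le F_{ijk}$. So each final equation has a solution $s_{ijk}\in[0,\ln2]$, and we obtain an exact forgery.

Under this forgery, each new list stops early with probability at most $1/2$ and ends in $c$. Its mean reward is thus at most $3/4$. The reward comparison in Appendix B.1 now gives $\Gamma_{\mathcal M}\ge1/50$. The instance has $O(N^3)$ items and lists, which completes the reduction. ∎
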